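# Chiral-Glass Order in Finite-Range XY and Heisenberg Spin-Glasses with Slow Dynamic Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study XY and Heisenberg spin-glasses on $\mathbb Z^d$, $d\ge2$, with fast spins, slowly evolving couplings and quenched Gaussian biases of any strength. The couplings have a long but finite range, with a positive-definite profile. The replica number $n$, which is the ratio of the spin and coupling temperatures, is any real number in $(0,1]$. For each temperature in an interval just below the mean-field freezing point, and for sufficiently long range, we prove that the chiralities have long-range glass order. In two dimensions the spin-glass correlations nevertheless decay at least as a power of the distance. The two-dimensional models thus have a chiral-glass phase without spin-glass long-range order.

---

Models in which fast spins and slow couplings are held at different temperatures realize the replica formalism at a finite replica number $n$ [1]. Jongen, Bollé and Coolen [2,3] analysed the infinite-range XY version in replica symmetry, and obtained a phase diagram much like that for Ising spins. In finite dimensions vector spins have a further possibility, because rotations and reflections need not be broken together. Villain [4] observed that frustration gives such spins a two-valued chirality, and Kawamura [5,6] proposed a *chiral glass*, in which the chiralities freeze without spin-glass long-range order. For quenched models this has long been debated numerically [6,7]. Reflection symmetry can be broken in two-dimensional rotator models without disorder [8], but we know of no proof of a chiral-glass phase in a finite-range spin-glass. In this letter we give one for the finite-range version of the model of [2] and for its Heisenberg analogue, for $0<n\le1$, close to the mean-field freezing point and at sufficiently long range.

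Rigorous solutions at non-integer $n$ concern infinite-range models [9,10]. For quenched Ising spin-glasses of long finite range one controls the free energy and local overlaps [11], which leaves long-range order open. The closest results on long-range order are those for synchronization problems on the Nishimori line [12–14], from which we borrow the plan of recovering the spins locally and then matching neighbouring regions. They use the independence of the couplings given the spins, which fails here for $n\ne1$. We replace it by two inequalities that hold in an arbitrary environment (Lemma 4).

---

We consider unit vectors $\mathbf S_i\in\mathbb R^m$ on a finite set $\Lambda\subset\mathbb Z^d$, with $m=2$ (XY) or $m=3$ (Heisenberg). Their energy is $-\sum_{i<j}J_{ij}\mathbf S_i\cdot\mathbf S_j$. At temperature $T$ the partition function is $Z$ and the Gibbs average is $\langle\cdot\rangle$.

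Let $w\ge0$ be a continuous, even, compactly supported function on $\mathbb R^d$, with integral one and non-negative Fourier transform. Put $w_{ij}=L^{-d}w((i-j)/L)$. On the pairs with $w_{ij}>0$ the couplings obey
$$\frac{d}{dt}J_{ij}=w_{ij}\langle\mathbf S_i\cdot\mathbf S_j\rangle+\mu(B_{ij}-J_{ij})+w_{ij}^{1/2}\eta_{ij}(t).$$
Here the $\eta_{ij}$ are independent white noises of strength $2\tilde T$, and the biases $B_{ij}$ are independent quenched centred Gaussians of variance $\tilde Bw_{ij}$. For $m=2$ and $w_{ij}=1/|\Lambda|$ this is the model analysed in [2]. The stationary density of the couplings is proportional to
$$Z^n\exp\Big[-\sum_{i<j}\frac{(J_{ij}-B_{ij})^2}{2\tilde Jw_{ij}}\Big],\qquad n=T/\tilde T,\quad \tilde J=\tilde T/\mu. \tag{1}$$
As in [2], the parameters are $T,n,\tilde J,\tilde B$. We write $\mathbb P$ and $\mathbb E$ for the law and expectation obtained by drawing the biases, then the couplings from (1), and then any number of spin replicas from the Gibbs measure.

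The chirality of a set $I$ of $m$ sites is $\kappa_I=\det(\mathbf S_i)_{i\in I}$. It is invariant under rotations and changes sign under reflections. We tile the lattice with cubic *cells* of side $\lfloor\rho L\rfloor$, each containing $N$ sites. The spin-glass and chiral-glass correlations are
$$C_{\rm SG}(i,j)=\mathbb E\big[\langle\mathbf S_i\cdot\mathbf S_j\rangle^2\big],\qquad C_{\rm CG}(A_1,A_2)=\binom Nm^{-2}\sum_{I\subset A_1,\,I'\subset A_2}\mathbb E\big[\langle\kappa_I\kappa_{I'}\rangle^2\big].$$

**Theorem.** *Let $m\in\{2,3\}$, $d\ge2$, $0<n\le1$, $\tilde J>0$, $\tilde B\ge0$, and $T_c=(\tilde B+\tilde J)^{1/2}/m$.*

*(a) There is $T_1<T_c$, depending only on $m,n,\tilde J,\tilde B$, with the following property. For each $T\in(T_1,T_c)$ there are $\rho,c,L_0>0$ such that, for all $L\ge L_0$ and any two cells $A_1,A_2$,*
$$\liminf_{\Lambda\uparrow\mathbb Z^d}C_{\rm CG}(A_1,A_2)\ge c .$$

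*(b) If $d=2$, then for every $T>0$ and $L$ there are $C,\alpha>0$ such that $C_{\rm SG}(i,j)\le C|i-j|^{-\alpha}$, uniformly in $\Lambda$.*

For $m=2$, $T_c$ is the freezing temperature found in [2]. Both $n$ and the slow fraction $\tilde J/(\tilde B+\tilde J)$ may be arbitrarily small.

The proof of (a) has two parts. We first show that in a large box the overlap matrix of two replicas has full rank in at least one cell. We then show that one such cell per box suffices to suppress chiral domain walls.

---

We put $\sigma_i=\sqrt m\,\mathbf S_i$, write $d\sigma$ for the normalized uniform measure, and set
$$b=(T_c/T)^2=1+\tau,\qquad \theta=\tilde B/(\tilde B+\tilde J)<1 .$$
Then $Z=\int e^Hd\sigma$, with
$$H(\sigma)=\sum_{i<j}\sqrt{bw_{ij}}\,\big(\sqrt\theta\,\tilde g_{ij}+\sqrt{1-\theta}\,g_{ij}\big)\,\sigma_i\cdot\sigma_j .$$
The $\tilde g$ are quenched standard Gaussians, and the $g$ are standard Gaussians reweighted by $Z^n$. Unweighted Gaussian averages are denoted by $\mathsf E$.

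The spins of a cell form an $N\times m$ matrix $\sigma_A$. The overlap matrix and the traceless anisotropy matrix are
$$R_A=\sigma_A^T\sigma_A'/N,\qquad D_A=\sigma_A^T\sigma_A/N-1 .$$
Matrix norms are Hilbert–Schmidt norms unless indicated otherwise.

For $0<a\le1$, a centred Gaussian field $H$ and a finite measure $\nu$, let
$$\Phi_a(H,\nu)=a^{-1}\log\mathsf E\Big(\int e^Hd\nu\Big)^a .$$
If $V$ is an independent centred Gaussian field of variance at most $v$, Jensen's inequality gives
$$0\le\Phi_a(H+V,\nu)-\Phi_a(H,\nu)\le v/2. \tag{2}$$
The same holds for $n^{-1}\mathsf E_{\tilde g}\log\mathsf E_gZ^n$, whether $V$ is quenched or slow.

We also use Kahane's comparison inequality. If $\Delta={\rm Cov}\,H-{\rm Cov}\,H'$ is pointwise non-negative, then
$$\Phi_a(H,\nu)\le\Phi_a\big(H',e^{\Delta(\sigma,\sigma)/2}\nu\big). \tag{3}$$
Indeed, along $\sqrt t\,H+\sqrt{1-t}\,H'+(1-t)\Delta(\sigma,\sigma)/2$, with $H$ and $H'$ independent, the derivative of $\Phi_a$ is $(a-1)/2$ times an average of $\Delta$.

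Let $Q$ be a union of a fixed number of cells. Let $W$ be a symmetric positive-semidefinite matrix indexed by these cells, with non-negative entries and unit row sums.

**Proposition 1.** *For all sufficiently small $\tau>0$, depending only on $m,n,\theta$, there is $c_0=c_0(m,n,\theta,\tau)>0$ with the following property. Consider the model on $Q$ alone. Suppose that for $i\in A$, $j\in A'$ the quenched and slow coefficients of $\sigma_i\cdot\sigma_j$ have variances $\theta bW_{AA'}/N$ and $(1-\theta)bW_{AA'}/N$, up to errors whose absolute values sum to at most $\tau^4|Q|$. Then, for large $N$,*
$$\mathbb P\big(\text{every }R_A\text{ has a singular value}\le\tau^2\big)\le e^{-c_0|Q|}.$$

Until this is proved, constants depend only on $m,n,\theta$, and $N$ is large. By (2), at a cost $C\tau^4|Q|$ in each free energy, we may work with the field $H_W$ of covariance
$$\tfrac12bN(R,R)_W,\qquad (X,X')_W=\sum_{A,A'}W_{AA'}\,{\rm tr}\,X_A^TX'_{A'} .$$
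Writing $1$ for the identity matrix, we have
$$(X,X)_W\ge0,\qquad (X,X)_1-(X,X)_W=\tfrac12\sum_{A,A'}W_{AA'}\|X_A-X_{A'}\|^2. \tag{4}$$

We begin with entropy estimates. For a single spin, a vector $v$ and a traceless symmetric matrix $D$,
$$\int e^{v\cdot\sigma}d\sigma\le e^{|v|^2/2},\qquad\int e^{\sigma^TD\sigma}d\sigma\le e^{0.9\|D\|^2}.$$
The first bound follows by comparing even moments. For $m=2$ the second integral is the Bessel function $I_0(\sqrt2\|D\|)\le e^{\|D\|^2/2}$.

For $m=3$ and $\|D\|=1$, the variable $\sigma^TD\sigma$ is centred, has variance $6/5$ and is at most $\sqrt6$. By Bennett's lemma [15], its exponential moments of positive order are at most those of $(216/25)^{1/2}(\xi-p)$, where $\xi$ is Bernoulli with mean $p=1/6$. The Kearns–Saul inequality [16] bounds the logarithm of the mean of $e^{t(\xi-p)}$ by $t^2(1-2p)/[4\log(p^{-1}-1)]$. This gives the constant $36/(25\log5)<0.9$.

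We divide configurations, or pairs of configurations, into classes on which the Gram matrix of each cell varies by at most $\tau^4$. The number of classes does not depend on $N$. Since $x\mapsto x^a$ is subadditive, upper bounds on $\Phi_a$ can be proved class by class.

By Chernoff's inequality, the measure of a class in one cell is at most $e^{CN\tau^4}$ times
$$e^{-N\|D\|^2/3.6}\quad\text{(one replica)},\qquad e^{-N(1-\|D\|)\|R\|^2/2}\quad\text{(two replicas)}. \tag{5}$$
For the second bound one fixes $\sigma$, whose anisotropy is $D$, and integrates $\exp{\rm tr}(R^T\sigma_A^T\sigma_A')$ over $\sigma'$.

The upper bounds involve the following functions of $y\in[-1,2m-1]$:
$$\varphi(y)=\min\Big\{\frac1{24},\frac{(\tau+2y)_+}{2-a}\Big\},\qquad p(y)=\frac{\varphi(y)}{1+y},\qquad \Gamma_a(y)=\frac{(1-a)b}4\varphi(y)^2-\psi_a(p(y)).$$
Here $p=0$ wherever $\varphi=0$, and
$$\psi_a(p)=\frac{\log(1-(1-a)p)-(1-a)\log(1-p)}{2a}.$$
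The power series of $\psi_a$ gives
$$\Gamma_a=\frac{1-a}4\,p^2\Big[b(1+y)^2-1-\tfrac23(2-a)p-4\vartheta p^2\Big],\qquad 0\le\vartheta\le1 .$$
For $y\ge0$ the bracket is at least $(\tau+2y)/6$. Hence, with $\gamma_a=(1-a)/[12(2-a)^2]$,
$$\begin{gathered}\Gamma_a(y)=\gamma_a(\tau+2y)_+^3+O\big((\tau+|y|)^4\big),\qquad|\Gamma_a'(y)|\le C(\tau+|y|)^2\ \text{ a.e.},\\ \Gamma_a(y)=0\ \ (y\le-\tau/2),\qquad\Gamma_a(y)\ge c(1-a)(\tau+y)^3\ \ (y\ge0).\end{gathered} \tag{6}$$
Note that $48\gamma_a=1-a^2/(2-a)^2$ is strictly decreasing in $a$. We put
$$f=m\,(b/4-\gamma_n\tau^3).$$

In the next lemma $s_i$ is either a spin or a pair $(\sigma_i,\sigma_i')\in\mathbb R^{2m}$. In the second case $H_W(s)=H_W(\sigma)+H_W(\sigma')$, whose covariance has the same form in terms of $2m\times2m$ overlaps.

**Lemma 2.** *Let $\nu$ be any measure of total mass $|\nu|$, carried by a class with Gram matrices $s_A^Ts_A/N=\Sigma_A+O(\tau^4)$. Write $\Sigma_A=1+Y_A$. Then*
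$$\Phi_a(H_W,\nu)\le\log|\nu|+N\sum_A\Big[\frac b4{\rm tr}\,\Sigma_A^2-{\rm tr}\,\Gamma_a(Y_A)\Big]+C\tau^4|Q| .$$

*Proof.* We take the $\Sigma_A$ from a member of the class, and omit errors $O(\tau^4|Q|)$. The first step is Guerra's interpolation [17]. Put $q_A=\varphi(Y_A)$ and $h_A=b\sum_{A'}W_{AA'}q_{A'}$. For $i\in A$, let the $z_i$ be independent centred Gaussian vectors of covariance $h_A$.

Add to $H_W$ an independent Gaussian constant of variance $\frac12bN(q,q)_W$. The resulting covariance exceeds that of $\sum_iz_i\cdot s_i$ by $\frac12bN(R-q,R-q)_W\ge0$. By (3),
$$\Phi_a(H_W,\nu)\le\Phi_a\Big(\sum_iz_i\cdot s_i,\nu\Big)+\frac{bN}4\big[(\Sigma-q,\Sigma-q)_W-a(q,q)_W\big].$$

In each cell let $u_k$ and $p_k$ be the eigenvalues of $h_A^{1/2}\Sigma_Ah_A^{1/2}$ and of $p(Y_A)$, both in decreasing order. In the eigenbasis of the first matrix we have $\sum_{i\in A}z_i\cdot s_i=\sum_k\xi_k\cdot x_k(s)$. Here the $\xi_k\in\mathbb R^A$ are independent standard Gaussians, and $|x_k|^2=N(u_k+O(\tau^4))$.

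Let $\mathcal Z=\int e^{\sum z_i\cdot s_i}d\nu$. Hölder's inequality gives
$$\mathsf E\mathcal Z^a\le\big(\mathsf E\,\mathcal Ze^{-(1-a)\mathcal T}\big)^a\big(\mathsf E\,e^{a\mathcal T}\big)^{1-a},\qquad\mathcal T=\frac12\sum_{A,k}\frac{p_k|\xi_k|^2}{1-(1-a)p_k}.$$
Evaluating the two Gaussian integrals, we find
$$a^{-1}\log\mathsf E\mathcal Z^a\le\log|\nu|+N\sum_{A,k}\Big[\tfrac12u_k\big(1-(1-a)p_k\big)+\psi_a(p_k)\Big].$$
Now $\sum_ku_k={\rm tr}\,h_A\Sigma_A$. Since $q_A=\Sigma_A^{1/2}p(Y_A)\Sigma_A^{1/2}$, von Neumann's trace inequality gives $\sum_ku_kp_k\ge{\rm tr}\,h_Aq_A$. Collecting terms,
$$\Phi_a(H_W,\nu)\le\log|\nu|+\frac{bN}4\big[(\Sigma,\Sigma)_W-(1-a)(q,q)_W\big]+N\sum_A{\rm tr}\,\psi_a(p(Y_A)).$$

The function $\varphi$ has Lipschitz constant $2/(2-a)$, and keeps this constant on symmetric matrices in the Hilbert–Schmidt norm. As $4(1-a)\le(2-a)^2$, identity (4) shows that replacing $W$ by $1$ can only increase the last square bracket. ∎

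**Lemma 3.** $\ \mathsf E_{\tilde g}\log\mathsf E_gZ^n\ge n|Q|(f-C\tau^4)$.

*Proof.* Let $Z_0\le Z$ be the integral over the configurations with $\|D_A\|\le\tau^4$ in every cell. We first average over both kinds of disorder, and show that
$$\log\mathsf EZ_0^n\ge n|Q|(f-C\tau^4). \tag{7}$$
By (3) and (4) it suffices to take $W=1$, and hence a single cell. There $H=\frac12\sqrt b\,{\rm tr}\,\sigma^TX\sigma$, where $X$ is a GOE matrix whose spectrum tends to the semicircle law $\varrho$ on $[-2,2]$. As in [18], we average over its eigenvectors first. We need two known facts.

* The $m$ largest eigenvalues obey a large deviation principle at speed $N$, with rate $\sum_k\mathcal I(\lambda_k)$, where $\mathcal I(\lambda)=\frac12\int_2^\lambda\sqrt{x^2-4}\,dx$ [19].
* Let symmetric matrices $X_N$ of bounded norm have limiting spectrum $\varrho$, and let their largest eigenvalues tend to $\lambda_1\ge\dots\ge\lambda_r$. For Haar-distributed orthonormal vectors $e_k$ and $s_1\ge\dots\ge s_r\ge0$, the mean of $\exp(\frac N2\sum_ks_ke_k^TX_Ne_k)$ is $\exp[N\sum_kj(s_k,\lambda_k)+o(N)]$ [20]. Here $j(0,\lambda)=0$ and
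$$j(s,\lambda)=\frac12\inf_{z\ge\lambda}\Big[sz-1-\log s-\int\log(z-x)\,\varrho(dx)\Big].$$

Choose $t=1+n\tau/(4-2n)$ and $\lambda=t+1/t$. The function $j(s)=j(s,\lambda)$ is continuously differentiable. It equals $s^2/4$ for $s\le1/t$, and $j''(s)=1/(2s^2)$ for $s>1/t$. Expansion gives
$$j(\sqrt b)-\frac{\mathcal I(\lambda)}n=\frac b4-\frac{\tau^3}{48}+\frac\tau4(t-1)^2-\frac{2-n}{3n}(t-1)^3+O(\tau^4)=\frac fm+O(\tau^4). \tag{8}$$

With probability at least $e^{-Nm\mathcal I(\lambda)-o(N)}$, the top $m$ eigenvalues are $\lambda+o(1)$, the operator norm is at most $10$, and the empirical spectrum is within $o(1)$ of $\varrho$. The last two requirements cost nothing, since their failure is much less probable. Fix such a spectrum, and let $\mathsf E_O$ be the average over the eigenvectors. Then
$$\log\mathsf E_OZ_0\ge N\big(mj(\sqrt b)-C\tau^4\big).$$

If $R$ has singular values $r_k$, the Gram matrix of a pair has eigenvalues $1\pm r_k+O(\tau^4)$. Using (5) and the monotonicity of $j$ in $\lambda$, we obtain
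$$\log\mathsf E_OZ_0^2\le N\Big(2mj(\sqrt b)+m\max_{[0,1]}h+C\tau^4\Big),$$
where
$$h(r)=j(\sqrt b(1+r))+j(\sqrt b(1-r))-2j(\sqrt b)-r^2/2 .$$

Let $r_0=1-1/(t\sqrt b)=O(\tau)$. For $r<r_0$,
$$h''=\tfrac12(1+r)^{-2}+\tfrac12(1-r)^{-2}-1=O(\tau^2).$$
For $r>r_0$ the middle term is replaced by $b/2\le\frac12(1-r_0)^{-2}$. Thus $h''\le C\tau^2-(r-r_0)_+/8$. Since $h(0)=h'(0)=0$,
$$h(r)\le C\tau^2r^2-(r-r_0)_+^3/48\le C'\tau^4 .$$
Hölder's inequality gives $\mathsf E_OZ_0^n\ge(\mathsf E_OZ_0)^{2-n}(\mathsf E_OZ_0^2)^{n-1}$. Together with (8), this proves (7).

We return to general $W$ and quench the biases. The function $F(\tilde g)=\log\mathsf E_gZ_0^n$ is convex and Lipschitz. For such functions $s^{-1}\log\mathsf Ee^{sF}$ is convex in $s$, with value $\mathsf EF$ at $s=0$ [21, Theorem 1]. Hence
$$\mathsf EF\ge2\log\mathsf Ee^F-\tfrac12\log\mathsf Ee^{2F}. \tag{9}$$

Here $\mathsf Ee^{2F}$ is the $n$-th moment of the partition function of two systems whose disorders have correlation $\theta$. Their cross-covariances are non-negative by (4). By (3) we may therefore make the systems independent, at the price of the weight $\exp(\frac12b\theta N\sum_A\|R_A\|^2)$.

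For small $\tau$ we have $b\theta\le1$, so by (5) this weight has total mass at most $e^{C\tau^4|Q|}$ on the restricted configurations. Lemma 2, applied to two copies of $Q$ with matrix $W\oplus W$, gives
$$\log\mathsf Ee^{2F}\le2n|Q|(f+C\tau^4).$$
The lemma follows from (7) and (9). ∎

*Proof of Proposition 1.* The function $\log\mathsf E_gZ^n$ is $C|Q|^{1/2}$-Lipschitz in $\tilde g$. By Lemma 3 and Gaussian concentration it exceeds $n|Q|(f-C\tau^4)$, except with probability $e^{-c\tau^8|Q|}$.

Let $\mathcal D$ be the set of configurations for which the average of $\|D_A\|^2$ over the cells exceeds $\tau^{7/2}$. Let $\mathcal A$ be the event in the proposition, and $\mathcal A'$ its part on which neither replica lies in $\mathcal D$. Then
$$Z^n\langle1_{\mathcal A}\rangle\le2\Big(\int_{\mathcal D}e^Hd\sigma\Big)^n+\Big(\int_{\mathcal A'}e^{H(\sigma)+H(\sigma')}d\sigma\,d\sigma'\Big)^{n/2}.$$
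It therefore suffices to prove
$$\Phi_n(H_W,1_{\mathcal D}\,d\sigma)\le|Q|(f-c\tau^{7/2}),\qquad\Phi_{n/2}(H_W,1_{\mathcal A'}\,d\sigma\,d\sigma')\le|Q|(2f-c\tau^3). \tag{10}$$

Treating $|y|\le\tau$ and $|y|>\tau$ separately in (6) gives $\Gamma_n(y)\ge\gamma_n\tau^3-C\tau^4-y^2/100$. By Lemma 2 and (5), each cell then contributes at most $f-\|D_A\|^2/100+C\tau^4$ per site. This proves the first bound in (10).

For the second bound take $a=n/2$. In a given cell, let $r_1\ge\dots\ge r_m$ be the singular values of $R$, so that $r_m\le\tau^2$. Put $u=\tau+\|R\|$ and $\varepsilon^2=\|D\|^2+\|D'\|^2$. The eigenvalues of $Y$ lie within $\varepsilon$ of the numbers $\pm r_k$. By Lemma 2, (5) and (6), the contribution per site is at most
$$\frac{bm}2+\sum_k\Big[\frac\tau2r_k^2-\Gamma_a(r_k)-\Gamma_a(-r_k)\Big]+C(u^2\varepsilon+\varepsilon^2+\tau^4). \tag{11}$$

The sum is at most $\frac12\tau u^2-cu^3+C\tau^4$, and $Cu^2\varepsilon\le\frac12cu^3+C'\varepsilon^2$ because $u$ is bounded. So if $u/\tau$ exceeds a large constant, (11) is at most $bm/2-\tau^3+C\varepsilon^2$.

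Otherwise each bracket in (11) equals $P(r_k)+O(\tau^4)$, where
$$48P(r)=\Big(\frac n{4-n}\Big)^2\big[(\tau+2r)^3+(\tau-2r)_+^3\big]-(2r-\tau)_+^3-2\tau^3 .$$
This function increases up to $r=\tau/(2-n)$ and decreases afterwards. Its maximum is $-2\gamma_n\tau^3$, whereas $P(r_m)=-2\gamma_{n/2}\tau^3+O(\tau^4)$.

In both cases, (11) is at most
$$2f-2(\gamma_{n/2}-\gamma_n)\tau^3+C(\tau^4+\varepsilon^2).$$
On $\mathcal A'$ the average of $\varepsilon^2$ is at most $2\tau^{7/2}$. Since $\gamma_{n/2}>\gamma_n$, the second bound in (10) follows. ∎

---

Proposition 1 does not exclude thin domain walls, whose cost is of the same order as the influence of the surroundings of the box. To deal with them we use the fact that slow couplings carry a noisy record of the spins, whatever the surroundings are.

**Lemma 4.** *Let $\nu$ be any finite non-zero measure, $x(\sigma)$ a bounded vector, and $Z(g)=\int e^{g\cdot x}d\nu$. Let $(g,\sigma)$ have law proportional to $Z(g)^{n-1}e^{g\cdot x-|g|^2/2}dg\,d\nu$, with $0<n\le1$. Then, for every vector $v$,*
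$$\mathbb E\,e^{v\cdot(nx-g)}\le e^{|v|^2/2},\qquad\mathbb E\exp\Big[n\Big(\frac n2|x|^2-g\cdot x\Big)\Big]\le1. \tag{12}$$

*Proof.* By concavity, $\langle e^{nv\cdot x}\rangle\le Z(g+v)^n/Z(g)^n$. A shift of variables gives $\mathsf E[Z(g+v)^ne^{-v\cdot g}]=e^{|v|^2/2}\mathsf EZ^n$, which proves the first bound.

By concavity again, the second expectation is at most $(\int e^{n|x|^2/2}d\nu)^n/\mathsf EZ^n$. Since $e^{n|x|^2/2}=(\mathsf Ee^{ng\cdot x})^{1/n}$, this ratio is at most one by the reverse Minkowski inequality. ∎

We group the cells into cubic *boxes* of $M^d$ cells, $M\ge2$. Let $\Lambda_0\subset\Lambda$ be a cube made of boxes and containing $A_1$ and $A_2$. From now on all cells and boxes lie in $\Lambda_0$. We write $A\sim A'$ if two cells share a face, and put $K=dM$.

Since $w(0)>0$, for small $\rho$ the numbers $Nw_{ij}$ are bounded below on adjacent cells, uniformly in large $L$. For small $\delta$ we can therefore split each slow coupling between adjacent cells as
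$$\sqrt{(1-\theta)bw_{ij}}\;g_{ij}=\sqrt{(1-\theta)bw_{ij}-(K+1)\delta/N}\;g^0_{ij}+\sqrt{\delta/N}\sum_{r=1}^{K+1}G^r_{ij}.$$
On other pairs we put $g^0=g$. The new variables are independent standard Gaussians reweighted by $Z^n$, so the model is unchanged. We call the $G^r$ *slices*, and write $G^r_{AA'}$ for their $N\times N$ blocks.

Let $(G^*,\sigma^*)$ be a conditionally independent copy of $(G,\sigma)$, given $(\tilde g,g^0)$. Relative to the Gaussian and uniform measures, the joint density is
$$\frac{Z^{n-1}e^{H(\sigma)}\;Z_*^{\,n-1}e^{H_*(\sigma^*)}}{\mathsf E_{g^0,G}[Z^n]\;\mathsf E_G[Z^n]}, \tag{13}$$
where $H_*$ and $Z_*$ use $G^*$ in place of $G$.

**Lemma 5.** *Delete from $H$ the terms carrying some of the Gaussian variables, and do the same in $H_*$. Suppose that the sum $V$ of the terms deleted from $H$ has variance at most $v$ for every $\sigma$. If $\mathbb P^0$ is the resulting law (13), then every event satisfies*
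$$\mathbb P(\mathcal A)\le e^{16v}\,\mathbb P^0(\mathcal A)^{1/2}.$$

*Proof.* Apply Jensen's inequality to the four factors of (13) that have non-positive exponents. This gives $d\mathbb P/d\mathbb P^0\le e^X$, where $X$ is a linear combination of values and averages of $V$ and $V_*$. The absolute values of the coefficients sum to $2+2(1-n)+2n=4$.

The weights in these averages do not involve the deleted variables. Under $\mathbb P^0$ those variables are standard Gaussians, independent of everything else. Conditionally on the rest, $X$ is thus a centred Gaussian of variance at most $16v$. The Cauchy–Schwarz inequality completes the proof. ∎

We now define subspaces of $\mathbb R^A$ along which the spins can be read from the couplings. Let $U_A^0$ be the column space of $\sigma_A^*$, and let
$$U^r_A=U_A^{r-1}+\sum_{A'\sim A}G^r_{AA'}U^{r-1}_{A'},\qquad1\le r\le K .$$
Their dimensions are at most $m(2d+1)^K$, independently of $N$. We choose an orthonormal basis of each $U_A^r$, and a $\zeta$-net of bounded size in its unit sphere. These choices are made measurably in $\sigma^*,G^1,\dots,G^r$.

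A box $Q$ is *good for $\sigma$* if the following four conditions hold.

1. In some cell $A\subset Q$, all singular values of $\sigma_A^{*T}\sigma_A/N$ exceed $\tau^2$.
2. For all adjacent cells $A,A'\subset Q$ and all $r$, we have $\sigma_A^T\sigma_A\succeq c_1N$ and $\|G^r_{AA'}\|_{\rm op}\le C_1\sqrt N$.
3. For all adjacent $A,A'\subset Q$, all $r\le K$ and all $e$ in the net of $U^{r-1}_{A'}$,
$$(G^r_{AA'}e)\cdot x_e\ge\frac n2|x_e|^2-\zeta N,\qquad x_e=\sqrt{\delta/N}\,\sigma_A\sigma_{A'}^Te .$$
4. For all $A\subset Q$, all $A'\sim A$, and all basis vectors $e$ of $U_A^K$ and $e'$ of $U_{A'}^K$,
$$\big|e^T\big(G^{K+1}_{AA'}-n\sqrt{\delta/N}\,\sigma_A\sigma_{A'}^T\big)e'\big|\le\zeta\sqrt N .$$

**Lemma 6.** *Fix $\tau$ as in Proposition 1. One can choose $\rho,M,\delta,c_1,C_1$ such that, for every $\zeta>0$ and large $L$, the probability that $k$ given boxes all violate a given condition is at most $(Ce^{-cN})^k$. The constants $C,c>0$ do not depend on $L$, $k$, $\Lambda_0$ or $\Lambda$.*

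*Proof.* For condition 1, delete all slices touching the $k$ boxes, and all couplings joining any of these boxes to its complement. The deleted variance satisfies
$$v\le Ck|Q|\,\big[(\rho M)^{-1}+(K+1)\delta\big],$$
with $C$ independent of $\rho,M,\delta$. By (13), the boxes are independent under $\mathbb P^0$. In each of them, $\sigma$ and $\sigma^*$ are two replicas of the isolated box with the same couplings.

Label the cells by integer vectors, and put
$$W_{AA'}=\sum_{z\in\mathbb Z^d}w\big(\rho(A-A'+Mz)\big)\Big/\sum_{z\in\mathbb Z^d}w(\rho z).$$
This matrix is symmetric and stochastic. It is positive-semidefinite because $w$ is a positive-definite function.

Choose $\rho$ small, then $M$ large, then $\delta$ small. By uniform continuity of $w$, the variances in an isolated box satisfy the hypothesis of Proposition 1 for large $L$. We can also ensure that $16v\le c_0k|Q|/4$. Lemma 5 then gives the bound $e^{-c_0k|Q|/4}$.

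Each remaining condition consists of a bounded number of inequalities. At the cost of a factor $C^k$, we specify one violated inequality in each box.

For condition 2, delete every term touching the $k$ specified cells $A$. Then $v\le CkN$, with $C$ independent of $c_1$ and $C_1$. Under $\mathbb P^0$ the relevant spins are independent and uniform, and the relevant matrices are independent and Gaussian. Each violation then has probability at most $e^{-C'N}$, with $C'$ as large as we please if $c_1$ is small and $C_1$ is large. For the matrices this is the usual tail bound on the operator norm. For the spins it follows from a net of unit vectors $u$ and Chernoff's inequality, since $\int e^{-(u\cdot\sigma)^2/c_1}d\sigma\to0$ as $c_1\to0$. Lemma 5 gives the claim.

For condition 3, at least $k/K$ of the violations concern the same slice $r$. Condition on $\sigma^*$, on all Gaussian variables outside this slice, and on the components of the slice orthogonal to the specified vectors $G^r_{AA'}e$. These vectors, together with $\sigma$, then have the law of Lemma 4, with $x$ formed from the $x_e$. The second bound in (12) shows that the probability is at most $e^{-n\zeta Nk/K}$.

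For condition 4, the violations concern at least $k/2$ distinct pairs of cells. We condition in the same way in the last slice, and fix the signs of the violations. The first bound in (12) gives probability at most $2^ke^{-\zeta^2Nk/4}$. ∎

*Proof of part (a).* Let $P_A^r$ be the orthogonal projection on $U_A^r$. We may assume $c_1,\delta\le1\le C_1$. Put
$$\chi_r=\frac{\tau^2}{\sqrt m}\Big(\frac{nc_1\sqrt\delta}{4C_1}\Big)^r .$$
Call a cell *$r$-visible* if $|P_A^r\sigma_Au|\ge\chi_r\sqrt N$ for every unit vector $u\in\mathbb R^m$. An $r$-visible cell is also $(r+1)$-visible. In a good box, the cell in condition 1 is $0$-visible, because $\|\sigma_A^*\|_{\rm op}\le\sqrt{mN}$.

We claim that visibility spreads through a good box. Suppose that $A\sim A'$ lie in the box and that $A'$ is $(r-1)$-visible. Given a unit vector $u$, there is a unit vector $e\in U_{A'}^{r-1}$ with $\sigma_{A'}^Te=\chi\sqrt N\,u$ and $\chi\ge\chi_{r-1}$. Then $x_e=\chi\sqrt\delta\,\sigma_Au$.

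By condition 2, the inequality in condition 3 extends from the net to all unit vectors $e$, with $C\zeta$ in place of $\zeta$. Since $G^r_{AA'}e\in U_A^r$, for small $\zeta$ we obtain
$$C_1\sqrt N\,\chi\sqrt\delta\,|P_A^r\sigma_Au|\ \ge\ (G^r_{AA'}e)\cdot x_e\ \ge\ \frac n4\chi^2\delta c_1N .$$
Thus $A$ is $r$-visible. It follows that every cell of a good box is $K$-visible.

Now draw two replicas $\sigma^1,\sigma^2$ from the Gibbs measure, and put
$$X_A^\alpha=P_A^K\sigma_A^\alpha/\sqrt N,\qquad\hat R_A=(X_A^1)^TX_A^2 .$$
As $\|X_A^\alpha\|^2\le m$, we have $|\det\hat R_A|\le1$.

Suppose that $A\sim A'$ lie in boxes that are good for both replicas. Condition 4 compares the two replicas with the same matrix $G^{K+1}_{AA'}$, so
$$X_A^2(X_{A'}^2)^T=X_A^1(X_{A'}^1)^T+O(\zeta).$$
Consequently
$$\hat R_A\hat R_{A'}^T=\big[(X_A^1)^TX_A^1\big]\big[(X_{A'}^1)^TX_{A'}^1\big]+O(\zeta).$$
We fix $\zeta$ so small that visibility implies
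$$\det\hat R_A\,\det\hat R_{A'}\ge c_2:=\chi_K^{4m}/2 .$$
Along any face-connected path of boxes good for both replicas, $\det\hat R_A$ therefore has constant sign and modulus at least $c_2$.

Call the other boxes bad. If $k$ boxes are bad, at least $k/8$ of them violate the same condition for the same replica. By Lemma 6, any $k$ given boxes are thus all bad with probability at most $\pi_L^k$, where $\pi_L\to0$ as $L\to\infty$.

If no path of good boxes joins $A_1$ to $A_2$, some $*$-connected set of bad boxes meets every path between them in $\Lambda_0$ [22]. Such a set of $k$ boxes lies within $k$ boxes of $A_1$ or of $A_2$, since otherwise one could walk around it. Peierls' counting bounds the probability of this event by $\sum_{k\ge1}(C\pi_L)^k$. Hence, for $L\ge L_0$ and uniformly in $A_1,A_2,\Lambda$,
$$\mathbb E\big[\det\hat R_{A_1}\det\hat R_{A_2}\big]\ge c_2^2/2. \tag{14}$$

It remains to remove the projections. Let $\omega_A\in\bigwedge^m\mathbb R^A$ be the exterior product of the columns of $\sigma_A/\sqrt N$. Its coordinates are $(m/N)^{m/2}\kappa_I$. By the Cauchy–Binet formula,
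$$\det\hat R_A=\omega_A(\sigma^1)\cdot\Pi_A\,\omega_A(\sigma^2),$$
where $\Pi_A=\bigwedge^mP_A^K$ is an orthogonal projection. Given the Gaussian variables and $\sigma^*$, the two replicas are independent Gibbs samples. Therefore
$$\langle\det\hat R_{A_1}\det\hat R_{A_2}\rangle=\big|(\Pi_{A_1}\otimes\Pi_{A_2})\langle\omega_{A_1}\otimes\omega_{A_2}\rangle\big|^2\le\Big(\frac mN\Big)^{2m}\sum_{I,I'}\langle\kappa_I\kappa_{I'}\rangle^2 .$$
Together with (14), this gives $C_{\rm CG}(A_1,A_2)\ge m^{-2m}c_2^2/2$. ∎

*Proof of part (b).* We use the complex rotation of McBryan and Spencer [23]. Shift the azimuthal angle of each spin $\mathbf S_k$ by the imaginary amount ${\rm i}a_k$. For couplings of either sign this gives
$$|\langle\mathbf S_i\cdot\mathbf S_j\rangle|\le\frac m2\exp\Big[a_j-a_i+T^{-1}\sum_{k<l}|J_{kl}|c_{kl}\Big],\qquad c_{kl}=\cosh(a_k-a_l)-1 .$$
Take $a_k=\alpha\log_+[(1+|i-j|)/(1+|i-k|)]$, with $\alpha\le1$. For $d=2$ and fixed $L$ we have $c_{kl}\le C\alpha^2$ on interacting pairs, and the sum of the $c_{kl}$ over these pairs is at most $C\alpha^2\log(2+|i-j|)$.

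Apply Lemma 4 to all the slow variables, and put $\xi=g-nx$. Then $|J_{kl}|\le C(1+\xi_{kl}^2+\tilde g_{kl}^2)$. Integrating the first bound in (12) over a Gaussian vector $v$, and then averaging over $\tilde g$, gives
$$\mathbb E\exp\sum t_{kl}(\xi_{kl}^2+\tilde g_{kl}^2)\le\prod(1-2t_{kl})^{-1},\qquad0\le t_{kl}<\tfrac12 .$$
For small $\alpha$ it follows that $C_{\rm SG}(i,j)\le C(1+|i-j|)^{-2\alpha+C\alpha^2}$, which proves (b). ∎

---

In conclusion, XY and Heisenberg spin-glasses with slow couplings of sufficiently long finite range have chiral-glass order just below the mean-field freezing point. This holds in every dimension $d\ge2$, for every $0<n\le1$ and for any strength of the biases. In two dimensions the chiralities order although the spins do not, a distinction that is absent from the infinite-range solution of [2].

For $\tilde B=0$, reversing one spin together with its couplings preserves (1). The coupling average of $\langle\kappa_I\kappa_{I'}\rangle$ then vanishes for $I\ne I'$. The order is therefore glassy, and is the chiral counterpart of the phase SG1 of [2].

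Our temperature interval shrinks as $n\to0$, and the range we require depends on $n$. The theorem thus makes no claim about fully quenched or nearest-neighbour models. It also leaves open whether the spins order as well for $d\ge3$, and whether their correlations for $d=2$ decay faster than a power.
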